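# How Many Random Examples Can Separable *ceteris paribus* Preferences Explain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of pairwise comparisons is strongly separable if one user with separable preferences could have made all of them. It is weakly separable if they could come from any number of users who rank the values of each attribute in the same way. We determine how many uniformly random comparisons each hypothesis can explain, and how many users it takes to get from one to the other. On $n$ binary attributes, strong separability has a sharp threshold at $(4/3)^n$ examples, and weak separability at $(n\ln 2)(4/3)^n$ examples. Two users already close this gap up to a constant factor. With high probability, a number of users independent of $n$ explains the examples up to the very one at which weak separability fails, although $n$ users are needed in the worst case. We prove these results for attributes with any fixed number of values.

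## 1 Introduction

A hotel offers rooms with or without a view, a balcony and breakfast. Its records show that (a) a room with only a view was preferred to a room with everything but the view, and (b) a room with only a balcony was preferred to a room with everything but the balcony. Each record agrees with the hypothesis that all three features are desirable. Yet no single guest who likes all three can have made both choices, since her ranking would contain a cycle. Two such guests can have made them.

This is the difference between *strong* and *weak* separability, introduced by Lang and Mengin [2009]. They show that both properties are NP-complete to recognize, and they remark that a large set of examples is unlikely to be weakly separable.

How large must the set be? Does one user run out of explanations sooner than a population does? If so, how many users make a population? A learner needs these answers to interpret a successful fit, because fitting $m$ examples says little if $m$ coin flips could have been fitted as well.

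We answer these questions for uniformly random examples on $n$ attributes with $d$ values each, where $d\ge2$ is fixed. Let
$$p=\Big(\frac{d+1}{2d}\Big)^n .$$
With high probability, the number of examples that can be explained is as follows.

| Users sharing their local preferences | Examples explained |
|---|---|
| one (strong separability) | $(1\pm e^{-\Omega(n)})/p$ |
| two | $\Theta(n/p)$ |
| a constant $K=K(d)$ | exactly as many as with any number of users |
| any number (weak separability) | $(1+o(1))\,n\ln(d!)/p$ |

The last line follows by a standard method from random satisfiability. Our main results are the first three. In particular, adding a second user multiplies the number of examples explained by a factor of order $n$, whereas all further users together gain only a constant factor.

Section 2 defines the model and gives the counting rules used throughout. Sections 3, 4 and 5 treat weak compatibility, strong compatibility and compatibility with several users. Section 6 reviews related work, and Section 7 concludes.

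## 2 The problem

An *alternative* is an element of $D=D_1\times\dots\times D_n$, where $|D_i|=d$. A *separable ceteris paribus structure* (SCP structure) $\mathcal N$ consists of a linear order on each $D_i$, so there are $(d!)^n$ of them. We write $y\ge_{\mathcal N}x$ if $y$ is at least as good as $x$ on every attribute. A *completion* of $\mathcal N$ is a linear order on $D$ extending this partial order. When $\mathcal N$ is fixed, we drop the subscript and name the values $1,\dots,d$ from worst to best.

An *example* $u=(x_u,y_u)$ states that $x_u$ is strictly preferred to $y_u$.

**Definition 1** *A set $\mathcal E$ of examples is* $k$-compatible *with $\mathcal N$ if there are $k$ completions of $\mathcal N$ such that each example holds in at least one of them. It is* $k$-separable *if it is $k$-compatible with some $\mathcal N$.*

The cases $k=1$ and $k=\infty$ are the strong and weak notions of Lang and Mengin. Weak compatibility implies $n$-compatibility: take $n$ lexicographic completions, each with a different most important attribute. The following instance, the "standard example" of dimension theory [Dushnik and Miller, 1941], shows that $n$ cannot be lowered.

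**Example 1** *Take $n\ge3$ binary features. For each $i$, include one example stating that having only feature $i$ beats having nothing, and one stating that having only feature $i$ beats having all the other features. Examples of the first kind force every feature to be desirable. Each example of the second kind is consistent with this, but no completion satisfies two of them. So the set is weakly separable and not $(n-1)$-separable.*

Let $G_{\mathcal N}$ be the directed graph on the examples with an arc $u\to v$ whenever $y_u\ge_{\mathcal N}x_v$. Loops count as cycles unless stated otherwise. The next lemma restates the characterization of Lang and Mengin [2009, Proposition 3].

**Lemma 1** *$\mathcal E$ is $k$-compatible with $\mathcal N$ if and only if it can be partitioned into $k$ sets that induce acyclic subgraphs of $G_{\mathcal N}$. It is weakly compatible with $\mathcal N$ if and only if $G_{\mathcal N}$ has no loop.*

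*Proof:* A set of examples holds in some completion exactly when its union with $>_{\mathcal N}$ is acyclic. A cycle of this union uses at least one example, and by transitivity its successive examples form a closed walk in $G_{\mathcal N}$. Conversely, a cycle of $G_{\mathcal N}$ gives a closed walk in the union. ■

**Random examples.** We draw a sequence of examples, with all alternatives independent and uniform in $D$. Repeated examples are distinct vertices. An example $(x,x)$ is unsatisfiable, but the probability of meeting one in the first $O(n^2/p)$ draws tends to $0$. Let $M_k$ be the largest $m$ such that the first $m$ examples are $k$-separable.

Throughout, $n\to\infty$, constants may depend on $d$, and *w.h.p.* means with probability tending to $1$.

It is convenient to let the examples arrive as a Poisson process of rate $1/p$. Let $\mathcal E(c)$ be the examples present at time $c$, and let $\tau_k$ be the time at which $k$-separability is lost. By Kolmogorov's maximal inequality, w.h.p. $\big|p|\mathcal E(c)|-c\big|\le p^{1/3}$ for all $c\le n^2$. We will see that $\tau_k\le\tau_\infty=O(n)$ w.h.p., so that w.h.p.
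$$|pM_k-\tau_k|\le 2p^{1/3}\quad\text{for all }k. \tag{1}$$

**Counting paths and cycles.** Fix $\mathcal N$. The fractions of alternatives below $y$ and above $x$ are
$$a(y)=\prod_i\frac{y_i}{d},\qquad b(x)=\prod_i\frac{d+1-x_i}{d}.$$
A *link* is a pair $(y,x)$ with $y\ge x$. A uniform pair is a link with probability $p$. Let $\pi$ be the uniform distribution on links. Under $\pi$, the $n$ pairs $(y_i,x_i)$ are independent. An arc $u\to v$ carries the link $(y_u,x_v)$.

We use Mecke's formula for Poisson processes [Last and Penrose, 2017]. The expected number of ordered $r$-tuples of distinct examples of $\mathcal E(c)$ with a given property equals $(c/p)^r$ times the probability that $r$ independent uniform examples, added to $\mathcal E(c)$, have that property. Since the two alternatives of an example are independent, this gives three rules.

- **(R1)** The expected number of cycles of length $\ell$ with a marked first vertex is $c^\ell$. The expected number of paths with $\ell$ arcs is $(c/p)c^\ell$.
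- **(R2)** A condition on the links multiplies these numbers by its probability under $\ell$ independent draws from $\pi$. The other examples behave as an independent copy of $\mathcal E(c)$.
- **(R3)** For fixed $y,x$ and $k\ge1$, the expected number of paths $w_1\to\dots\to w_k$ with $y\ge x_{w_1}$ and $y_{w_k}\ge x$ is $c^k a(y)b(x)/p$.

Let $Y_{\mathcal N}$ be the set of alternatives in which at least $\frac n2\big(\frac1d+\frac2{d+1}\big)$ attributes take their best value.

Call an alternative *mixed* if at least $\sigma n$ of its values exceed $1$ and at least $\sigma n$ are less than $d$. An example is mixed if both its alternatives are. A uniform alternative fails to be mixed with probability at most $2\sum_{j\le\sigma n}\binom nj d^{j-n}$. We fix $\sigma>0$ so small that this is at most $(1.1/d)^n$ for large $n$. Since $(2n/p)(1.1/d)^n\to0$, w.h.p. all of $\mathcal E(n)$ is mixed.

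**Lemma 2** *There is $\kappa\in(0,1]$ such that, with $\theta=\sqrt p\,e^{-\kappa n}$ and with $(y,x),(y',x')$ drawn independently from $\pi$, each of the following events has probability at most $e^{-\kappa n}$:*

*(a) $a(y)>\theta$; and $b(x)>\theta$;*

*(b) $y\ge x'$;*

*(c) $y\ge z$; and $x\le z$, for any fixed mixed alternative $z$;*

*(d) $y\notin Y_{\mathcal N}$; and $z\in Y_{\mathcal N}$, for $z$ uniform in $D$.*

*Proof:* Under $\pi$, each of the events $y_i=j$ and $x_i=d+1-j$ has probability $2j/(d(d+1))$. Hence $a(y)$ and $b(x)$ have mean $\big(\frac{2d+1}{3d}\big)^n$. We have $\big(\frac{2d+1}{3d}\big)^2<\frac{d+1}{2d}$, because this is equivalent to $d^2+d>2$. So (a) follows from Markov's inequality.

In (b) and (c), each of $\Omega(n)$ attributes independently violates the inequality with probability bounded away from $0$.

Item (d) is Hoeffding's inequality, since $y_i=d$ has probability $2/(d+1)$, while $z_i=d$ has probability $1/d$. ■

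## 3 Weak compatibility

For binary attributes, Lang and Mengin translate weak separability into satisfiability, and random examples then become long random clauses. The following is the counterpart of the limit law of Coja-Oghlan and Frieze [2008] for random $k$-SAT with growing $k$.

**Proposition 1** *For every real $t$,*
$$\Pr\big(pM_\infty>n\ln d!+t\big)\longrightarrow 1-\exp(-e^{-t}),$$
*and the same holds with $\tau_\infty$ in place of $pM_\infty$.*

*Proof:* Let $c=n\ln d!+t$, and let $Z$ count the structures weakly compatible with $\mathcal E(c)$. Put $V_{\mathcal N}=\{(x,y):y\ge_{\mathcal N}x\}$, a set of probability $p$. If $\mathcal N$ and $\mathcal N'$ differ on $j$ attributes, then
$$\Pr(V_{\mathcal N}\cap V_{\mathcal N'})\le p\rho^j,\qquad \rho=1-\frac{2}{d(d+1)}.$$
Call two structures *close* if $j<\ln^2n$. Each structure is close to $e^{O(\ln^3n)}$ others, and $c\rho^j=o(1)$ for pairs that are not close.

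The $r$-th factorial moment of $Z$ is the sum of $\exp\big(-\frac cp\Pr(\bigcup_iV_{\mathcal N_i})\big)$ over $r$-tuples of distinct structures. There are $(1-o(1))(d!)^{nr}$ tuples without a close pair, and each contributes $e^{-rc+o(1)}$. Their total tends to $e^{-rt}$.

Now consider the tuples whose closeness graph has $g<r$ components. There are at most $(d!)^{ng}e^{O(\ln^3n)}$ of them. Select one structure in each component, and one further structure. Bonferroni's inequality for these $g+1$ structures bounds the contribution of the tuple by $e^{-c(g+1-\rho)+o(1)}$. The total is $e^{O(\ln^3n)-c(1-\rho)}=o(1)$.

So $Z$ converges in distribution to a Poisson variable of mean $e^{-t}$. Finally, $\tau_\infty>c$ if and only if $Z>0$, and (1) transfers the result to $M_\infty$. ■

For constant $c$, the same computation with $r\le2$ and Chebyshev's inequality show that w.h.p. a fraction $e^{-c}+o(1)$ of all structures is weakly compatible with $\mathcal E(c)$.

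## 4 Strong compatibility

By (R1), the expected number of cycles of a given length $\ell$ decays with $\ell$ when $c<1$ and grows exponentially when $c>1$. This alone does not locate the threshold. Below $c=1$, any given structure still fails with constant probability. Above it, all $(d!)^n$ structures must be ruled out at once.

**Proposition 2** *There is $\delta>0$ such that w.h.p. $|pM_1-1|\le e^{-\delta n}$.*

*Proof:* Let $\eta=e^{-\kappa n/8}$. By (1), it suffices to show that $|\tau_1-1|\le\eta$ w.h.p.

Each pair in $D^2$ is present in $\mathcal E(c)$ independently with probability $1-e^{-\nu}$, where $\nu=c/(pd^{2n})\le c\,3^{-n}$. For events $A_i$ of the form "all pairs of the set $S_i$ are present", the inequalities of Harris and Janson [Alon and Spencer, 2016] state that
$$\prod_i(1-\Pr A_i)\ \le\ \Pr(\text{no }A_i\text{ occurs})\ \le\ e^{-\mu+\Delta/2}.$$
Here $\mu=\sum_i\Pr A_i$, and $\Delta$ is the sum of $\Pr(A_i\cap A_j)$ over ordered pairs $i\ne j$ with $S_i\cap S_j\neq\emptyset$.

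*Below the threshold.* Let $c=1-\eta$. For a fixed structure, the probabilities of all possible cycles sum to at most $\sum_{\ell\ge1}c^\ell/\ell=\ln(1/\eta)$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, Harris's inequality shows that $G_{\mathcal N}$ is acyclic with probability at least $\eta^2$.

We turn this into many independent trials. Draw $J=\lceil\eta^{-3}\rceil$ independent uniform structures $\mathcal N_1,\dots,\mathcal N_J$, with link distributions $\pi_1,\dots,\pi_J$. The sets
$$Y_i=Y_{\mathcal N_i}\setminus\bigcup_{j\ne i}Y_{\mathcal N_j}$$
are disjoint. By symmetry and Lemma 2(d), a fixed alternative lies in $Y_{\mathcal N_j}$ with probability at most $e^{-\kappa n}$. So $\sum_i\pi_i(y\notin Y_i)$ has expectation at most $J^2e^{-\kappa n}$. Fix structures for which the sum is at most this value.

By (R1) and (R2), the expected number of cycles, in any $G_{\mathcal N_i}$, that contain an example with $y_u\notin Y_i$ is at most $J^2e^{-\kappa n}/\eta=o(1)$.

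The $J$ sets of examples $\{u:y_u\in Y_i\}$ are independent, and the $i$-th is acyclic in $G_{\mathcal N_i}$ with probability at least $\eta^2$. As $J\eta^2\to\infty$, w.h.p. one of them is acyclic. By the preceding paragraph, w.h.p. the whole of that graph $G_{\mathcal N_i}$ is then acyclic.

*Above the threshold.* Let $\ell=\lceil\eta^{-2}\rceil$ and $c=\ell^{2/\ell}$, so that $c^\ell=\ell^2$ and $1<c\le1+\eta$ for large $n$. Fix $\mathcal N$. Call a cyclic sequence of $\ell$ pairs *clean* if its only arcs are those from each pair to the next, and if $a(y_u),b(x_u)\le\theta$ for each of its members $u$. The members of a clean cycle are distinct, and they determine the cycle.

By Lemma 2(a,b), $\ell$ independent links give a clean cycle except with probability $(2\ell+\ell^2)e^{-\kappa n}=o(1)$. Also $\ell\nu=o(1)$. So the expected number of clean cycles present is
$$\mu=(1-o(1))\,c^\ell/\ell=(1-o(1))\,\ell .$$

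Fix a clean cycle $\Gamma$. An *ear* is a path that leaves $\Gamma$, visits between $1$ and $\ell$ pairs outside $\Gamma$, and returns to $\Gamma$. Give an ear with $k$ outside pairs the weight $\nu^k$. By (R3), the total weight of all possible ears is at most
$$\omega=\ell^2\sum_{k=1}^{\ell}c^k\theta^2/p\le\ell^5e^{-2\kappa n}=o(1).$$
Any other clean cycle that meets $\Gamma$ contains at least one ear. It is determined by its set of ears, because between ears it must follow $\Gamma$. Hence $\Delta\le\mu(e^\omega-1)=o(\mu)$.

By Janson's inequality, $G_{\mathcal N}$ is acyclic with probability at most $e^{-(1-o(1))\ell}$. Since $\ell$ is exponential in $n$, a union bound over all structures completes the proof. ■

Lang and Mengin suggest looking for a strongly compatible structure by generating weakly compatible ones and testing each. With $1.01/p$ random examples, w.h.p. more than a third of all structures are candidates, and every one of them fails.

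## 5 Compatibility with several users

If the examples are divided between two users at random, each user fails after about $1/p$ examples. We show that a division based on the arcs of $G_{\mathcal N}$ does better by a factor of order $n$.

**Proposition 3** *There is $\gamma>0$ such that, for any fixed $\mathcal N$, w.h.p. the examples of $\mathcal E(\gamma n)$ can be coloured with two colours so that no cycle of $G_{\mathcal N}$ of length at least $2$ is monochromatic.*

Until the end of its proof, we fix $\mathcal N$ and put $c=\gamma n$ with $\gamma\le1$. We delete all loops (keeping their vertices). We also delete all examples that are not mixed, of which w.h.p. there are none. Rules (R1)–(R3) remain valid as upper bounds.

Give each example two integer *scores* in $[-dn,0]$:
$$\alpha(u)=\lfloor\ln a(y_u)\rfloor,\qquad\beta(u)=\lfloor\ln b(x_u)\rfloor .$$
Under $\pi$, each score is spread over about $\sqrt n$ values. This is the source of the factor $n$.

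**Lemma 3** *There is a constant $C\ge1$, independent of $\gamma$, such that the following hold for all integers $i,j$, with $\lambda=C\gamma$.*

*(a) $\pi\big(\lfloor\ln a(y)\rfloor=i,\ \lfloor\ln b(x)\rfloor=j\big)\le C/n$.*

*(b) For a fixed mixed example $u$, the expected number of examples $v$ with scores $(i,j)$ and $u\to v$ is at most $\lambda e^{\alpha(u)-i}$. The expected number with scores $(i,j)$ and $v\to u$ is at most $\lambda e^{\beta(u)-j}$.*

*Proof:* (a) Condition on the set of attributes where the link takes one of the values $(1,1),(d,1),(d,d)$, and on its values elsewhere. The size $s$ of this set is binomial with mean $\Theta(n)$. Let $n_1$ and $n_2$ count the values $(1,1)$ and $(d,d)$. Up to additive terms fixed by the conditioning, $\ln a(y)=-n_1\ln d$ and $\ln b(x)=-n_2\ln d$.

The event therefore leaves at most four values for $(n_1,n_2)$. Each has trinomial probability $O(1/(s+1))$, and averaging over $s$ gives $O(1/n)$. Using $n_1$ alone, we likewise get $\pi(\lfloor\ln a(y)\rfloor=i)=O(n^{-1/2})$.

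(b) Let $v$ be a uniform example. Under $\pi$, the law of $y$ has density $a(y)/p$ with respect to the uniform law. Hence
$$\Pr(\alpha(v)=i)=O(pe^{-i}n^{-1/2}).$$
Independently, $x_v\le y_u$ has probability $a(y_u)\le e^{\alpha(u)+1}$.

Given $x_v\le y_u$, condition on the set of attributes where $y_u$ is at least $2$ and $x_v$ is at most $2$, and on the other values of $x_v$. Since $u$ is mixed, the size $s$ of this set dominates a binomial variable with mean $\Theta(n)$. Up to a fixed term, $\ln b(x_v)$ is $\ln(1-1/d)$ times a $\mathrm{Bin}(s,1/2)$ variable. The event $\beta(v)=j$ leaves at most $d+1$ values for this variable. So, given $x_v\le y_u$, it has probability $O(n^{-1/2})$.

Multiplying these three estimates by $c/p$ gives the first bound. The second follows by reversing $\mathcal N$ and exchanging the two alternatives of each example. ■

From now on, assume that $\lambda\le1/128$.

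**Risky arcs.** Order the examples by their *priority* $\alpha+\beta$, breaking ties by arrival time. An arc is *owned* by its endpoint of lower priority. The *height* of an example is $\alpha-\beta$. For an arc $u\to v$, put
$$A=\alpha(v)-\alpha(u),\qquad B=\beta(u)-\beta(v),\qquad t=\max(|A|,|B|).$$
We call $t$ the *jump* of the arc. The arc is *risky* if $\max(A,B)\ge t/2$. Along the arc the height changes by $A+B$, and if the arc is not risky then $\min(A,B)=-t$. Therefore:

**(F1)** A risky arc raises the height by at most $2t$. Any other arc lowers it by at least $t/2$.

If $u$ owns $u\to v$ then $A\ge B$, and if $v$ owns it then $B\ge A$. In both cases Lemma 3(b), applied to the owner, gives the bound $\lambda e^{-\max(A,B)}$. For $t\ge1$, at most $4t+1$ pairs $(A,B)$ with jump $t$ satisfy $A\ge B$, and one of them, $(-t,-t)$, is not risky. The same holds for $B\ge A$. Therefore:

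**(F2)** For $t\ge1$, a fixed mixed example owns in expectation at most $8t\lambda e^{-t/2}$ risky arcs of jump $t$.

If $u$ owns a risky arc, choose one with the largest jump. Let $f(u)$ be its other endpoint, and call its jump the *reach* of $u$. If $u$ owns no risky arc, its reach is $0$.

The plan is to give $u$ and $f(u)$ different colours. A monochromatic cycle can then use a risky arc only if its owner has a second risky arc with at least as large a jump, and this is unlikely by (F2). A few cycles need separate treatment. Call a cycle *small* if its length plus the sum of its jumps is at most $L=n^{1/4}$.

**Lemma 4** *W.h.p. the following hold.*

*(a) No small cycle shares a vertex with another cycle of length at most $\sqrt n$, and no path with at most $\sqrt n$ arcs leads from one small cycle to another.*

*(b) Every vertex of a small cycle has reach at most $n^{1/3}$.*

*Proof:* The expected number of cycles of length at most $L$ is at most $Ln^L=e^{o(n^{1/3})}$. A bound of the same form holds for pairs of disjoint such cycles. By Lemma 2(a), w.h.p. all vertices $u$ of these cycles satisfy $a(y_u),b(x_u)\le\theta$, and we count only cycles with this property.

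Suppose (a) fails. Then there are small cycles $\Gamma,\Gamma'$, equal or disjoint, and a path from $\Gamma$ to $\Gamma'$ that is not an arc of $\Gamma$ and has $k\le\sqrt n$ inner vertices, all outside both cycles. Its ends may coincide if $k\ge1$.

There are at most $L^2$ choices for the ends. If $k=0$, the path compares alternatives from two different links, so it exists with probability at most $e^{-\kappa n}$ by Lemma 2(b). If $k\ge1$, the expected number of such paths is at most $n^k\theta^2/p=n^ke^{-2\kappa n}$ by (R3). The expected number of all these configurations is thus $e^{o(n)-\kappa n}=o(1)$. This proves (a), and also shows that small cycles have no chords.

A vertex of a small cycle with reach above $n^{1/3}$ must therefore own a risky arc of that jump whose other endpoint is off the cycle. By (F2), the expected number of such vertices is at most $e^{o(n^{1/3})}\sum_{t>n^{1/3}}te^{-t/2}=o(1)$. ■

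A *track* of length $\ell$ is either a cycle with $2\le\ell\le n$ arcs and a marked first vertex, or a path with exactly $\ell=n$ arcs. Its *profile* records which of the two it is, and the sequence of scores of its vertices. A vertex $u$ of a track is *exposed* if it is not an end of the path, its reach is positive, and $f(u)$ is off the track.

The next lemma allows for the possibility that many exposed vertices share the same $f(u)$.

**Lemma 5** *There is $\varepsilon>0$, independent of $\gamma$, such that the following holds for large $n$. For every profile of length $\ell$ and every real $S$, the expected number of tracks with this profile whose exposed vertices have total reach at least $S$ is at most $2(16\lambda)^\ell e^{-\varepsilon S}$.*

*Proof:* Note that $c/p\le4^n$. By (R1), (R2) and Lemma 3(a), the expected number of tracks with the given profile is at most $(4\lambda)^\ell$. So we may assume $S>0$.

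Let $Q=\lceil8/\kappa\rceil$. Group the exposed vertices of a track by their value of $f$. Call a vertex *light* if its group has fewer than $Q$ members, and *heavy* otherwise. One of the two kinds has total reach at least $S/2$.

*Light vertices.* Keep a vertex of largest reach from each light group. This gives a set $U$ of vertices that own risky arcs of positive jump, with distinct other endpoints off the track, and with total jump at least $S/(2Q)$.

Fix the track and $U$, and give each such system of arcs the weight $e^{(\text{total jump})/4}$. Since the other endpoints are distinct, Mecke's formula and (F2) bound the expected total weight of all systems by
$$\Big(\sum_{t\ge1}8t\lambda e^{-t/4}\Big)^{|U|}\le(128\lambda)^{|U|}\le1 .$$
There are at most $2^\ell$ choices of $U$. By Markov's inequality, this case contributes at most $(8\lambda)^\ell e^{-S/(8Q)}$.

*Heavy vertices.* Every reach is at most $dn$, so there are $g\ge S/(2dn)$ heavy vertices. They have $i\le g/Q$ distinct values of $f$. The arc between a heavy vertex $u$ and $f(u)$ uses one alternative of $u$, and this alternative belongs to a link of the track. Each link arises in this way from at most two vertices.

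We thus obtain $j\ge g/2\ge S/(4dn)$ links of the track, and $i\le\min(\ell,2j/Q)$ mixed examples off the track, with the following property. Each of these links $(y,x)$ satisfies $y\ge x_w$ or $x\le y_w$ for one of these examples $w$.

To count such configurations, we choose the $i$ outside examples first. The links of the track are then independent. By Lemma 2(c), each of the $j$ selected links satisfies its condition with probability at most $2ne^{-\kappa n}$. Each other link has its prescribed scores with probability at most $C/n$. For a given $i$ and given positions of the selected links, the expected count is therefore at most
$$4^\ell c^\ell\Big(\frac cp\Big)^i(2ne^{-\kappa n})^j\Big(\frac Cn\Big)^{\ell-j}
\le(4\lambda)^\ell\big(4^{2n/Q}\,2n^2e^{-\kappa n}\big)^j
\le(4\lambda)^\ell e^{-\kappa nj/2}.$$
There are at most $4^\ell$ choices for $i$ and the positions. So this case contributes at most $(16\lambda)^\ell e^{-\kappa S/(8d)}$.

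Take $\varepsilon=\min\{1/(8Q),\,\kappa/(8d)\}$. ■

*Proof of Proposition 3:* Assume the conclusions of Lemma 4. In particular, the small cycles are disjoint.

*The colouring.* Call the vertex of lowest priority in each small cycle *special*, and let its *parent* be its successor on that cycle. The parent of any other vertex $u$ is $f(u)$, when this is defined. A parent always has higher priority than its child, so this defines a forest. Colour the examples by the parity of their depth in it. Then no small cycle is monochromatic.

*A monochromatic cycle gives a track of large reach.* Suppose some cycle is monochromatic. Let $W$ be this cycle if its length is at most $n$, and a subpath of it with $n$ arcs otherwise. Let $\ell$ be the length of $W$, let $T$ be its total jump, and let $T_r$ be the total jump of its risky arcs. Then $\ell+T>L$.

The total change of height along $W$ is $0$ for a cycle, and at least $-2dn=-2d\ell$ for a path. By (F1),
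$$(T-T_r)/2\le2T_r+2d\ell,\qquad\text{so}\qquad T\le5T_r+4d\ell .$$
Each vertex owns at most two arcs of $W$. Hence the vertices of $W$ have total reach at least $T_r/2\ge T/10-0.4\,d\ell$.

The two ends of a path account for at most $2d\ell$ of this total. The special vertices account for at most $\ell$. Indeed, by Lemma 4 there are none on $W$ if $\ell\le\sqrt n$. Otherwise there are at most $2\ell/\sqrt n$ of them, each of reach at most $n^{1/3}$.

Every other vertex $u$ of positive reach is exposed, because $f(u)$ is its parent and so has the other colour. The exposed vertices of $W$ therefore have total reach at least $T/10-3d\ell$.

*Such tracks do not occur.* A profile is specified by its kind, its first pair of scores, and its increments $z_1,\dots,z_\ell\in\mathbb Z^2$, with $T=\sum_i\|z_i\|_\infty$. Apply Lemma 5 with $S=T/10-3d\ell$, and use $e^{-\varepsilon T/20}\le e^{-\varepsilon(L-\ell)/20}$. The expected number of tracks as above is at most
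$$4(dn+1)^2\,e^{-\varepsilon L/20}\sum_{\ell\ge2}\Big(16\lambda\,e^{3d\varepsilon+\varepsilon/20}\sum_{z\in\mathbb Z^2}e^{-\varepsilon\|z\|_\infty/20}\Big)^\ell .$$
Since $\lambda=C\gamma$, and $C$ and $\varepsilon$ do not depend on $\gamma$, we can choose $\gamma$ so that the bracket is at most $1/2$. The bound then tends to $0$. ■

It remains to apply this to a structure that is chosen after the examples are seen.

**Proposition 4** *For every $d\ge2$ there is an integer $K$, independent of $n$, such that w.h.p.*
$$M_2=\Theta(n/p)\qquad\text{and}\qquad M_K=M_\infty .$$

*Proof:* Take $\gamma\le1/128$ from Proposition 3. Let $q=\lceil(1+\ln d!)/\gamma\rceil$ and $K=2q$. Divide the time interval $(0,q\gamma n]$ into $q$ periods of length $\gamma n$.

Call $\mathcal N$ *bad* if, in some period, the arriving examples outside $V_{\mathcal N}$ are not $2$-compatible with $\mathcal N$. These examples carry no loops. So by Proposition 3 and Lemma 1, $\mathcal N$ is bad with probability $o(1)$, and this probability is the same for all $\mathcal N$.

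Fix $t$ and let $c=n\ln d!-t$. Whether $\mathcal N$ is weakly compatible with $\mathcal E(c)$ depends only on the examples inside $V_{\mathcal N}$, so it is independent of whether $\mathcal N$ is bad. The expected number of structures with both properties is
$$(d!)^ne^{-c}\cdot o(1)=o(1).$$
By Proposition 1, with probability at least $1-\exp(-e^t)-o(1)$ there is no such structure and $c<\tau_\infty\le q\gamma n$.

In that event, take a structure $\mathcal N$ that is weakly compatible with the first $M_\infty$ examples. These include $\mathcal E(c)$, so $\mathcal N$ is not bad. Two completions per period then satisfy all of these examples, and $M_K=M_\infty$. Since $\gamma n<c$, the first period also shows that $\tau_2>\gamma n$.

As $t$ is arbitrary, both conclusions hold w.h.p. The estimate for $M_2$ follows from (1), from $M_2\le M_\infty$ and from Proposition 1. ■

## 6 Related work

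The closest work is that of Lang and Mengin [2009], from which we take the strong and weak notions and the acyclicity test. Their results are worst-case. Later work on learning CP-nets studies query complexity and parameters such as the VC dimension [Koriche and Zanuttini, 2010; Alanazi *et al.*, 2016]. We know of no earlier threshold for strong separability, or for a bounded number of users.

Measuring a model by the number of random labels it can fit goes back to Cover [1965], whose count implies that additive utilities fit only $O(n)$ of our examples. Zhang [2026] obtains thresholds of this kind for linear scores on comparison graphs. In economics, Bronars [1987] measures the power of a rationality test against random choices. Crawford and Tian [2026] show, by a union bound over cycles, that a fixed number of random budget choices is rationalizable with probability tending to $1$ exponentially fast in the number of goods. Their model differs from ours, and their theorems are one-sided. In our setting, Proposition 2 locates from both sides the number of observations at which the test starts to reject.

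The threshold for random $k$-SAT with growing $k$ is due to Frieze and Wormald [2005], and its limit law to Coja-Oghlan and Frieze [2008]. We claim no new method for Proposition 1. The critical value in Proposition 2 matches the phase transition of random digraphs with independent arcs [Karp, 1990]. That analogy fails for two users. With independent arcs and large mean degree $c$, acyclic sets contain only a fraction $O((\ln c)/c)$ of the vertices [Spencer and Subramanian, 2008]. At mean degree $\gamma n$ this would require $\Omega(n/\ln n)$ colours, where Proposition 3 needs two.

Kalai *et al.* [2002] study how many unrestricted orders are needed to explain a choice function. Covering pairs by linear extensions is the subject of dimension theory [Dushnik and Miller, 1941], where the cycles of $G_{\mathcal N}$ are known as alternating cycles [Trotter, 1992].

## 7 Conclusion and further work

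Strong and weak separability have the same worst-case complexity, but on random examples their thresholds differ by a factor of $n\ln d!$. All but a constant part of this factor comes from admitting a second user, and a bounded number of users accounts for the rest exactly. A learner who allows two user types instead of one therefore needs $\Theta(n)$ times as many uniformly sampled examples before a perfect fit rules out pure noise.

Our results are asymptotic, and the constant $K$ given by the proof is very large. We do not know its least value, nor whether $K=2$ suffices for binary attributes. It is also open whether $pM_2/n$ converges. Finally, our counting rules use the product form of the dominance relation, so CP-nets with dependencies will need further ideas.
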